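# Composable, Oblivious, and Accurate Weight Summaries: Fixed-Rate Sample-and-Hold Variance on Trees, within a Factor π²/8

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A summary of unaggregated data is *oblivious* if its distribution depends only on the total weight of each key, and not on how the data points were ordered, divided among servers, or merged. Packet sampling is oblivious on every collection tree, but it estimates heavy keys poorly. Sample-and-hold is oblivious and estimates them well, but it works only on streams. We ask whether one summary can have both advantages.

We construct one. On any tree, with no shared randomness and expected size at most $k$, it samples keys exactly as fixed-rate sample-and-hold does. Each key gets an unbiased estimate whose variance is at most $\pi^2/8\approx1.234$ times that of sample-and-hold. For total weight $W$, the worst per-key variance falls from the $W^2/k$ of packet sampling to $O(W^2/k^2)$.

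The construction rests on a necessary and sufficient condition for merging pure-birth counters with nondecreasing rates. We show that $\pi^2/8$ is optimal among schemes built from pure-birth counters. Every oblivious mergeable scheme that treats keys separately loses a factor of at least $10/9$, so within that class trees are strictly harder than streams. A variant with constant arbitrarily close to $\pi^2/6$ admits fast merging.

## 1. INTRODUCTION

An unaggregated data set is a collection of points $(i,x)$, each with a key $i$ and a weight $x>0$, in which keys may repeat. Its *aggregate view* gives each key the sum $w(i)$ of its weights. We write $W=\sum_i w(i)$. A *weight summary* stores a few keys with adjusted weights $A(i)$, and sets $A(i)=0$ for the others, so that $\mathsf E[A(i)]=w(i)$. The weight of any subpopulation is estimated by adding adjusted weights.

As a running example, consider a network operator who measures traffic by destination. Load balancers spread the packets of one destination over many routers. Each router summarizes what it sees, and collectors combine the summaries. Routing and the collection hierarchy change from day to day. The operator would like the statistical behavior of the final summary to depend on the traffic alone. We call a summary *oblivious* when its distribution is determined by the aggregate view.

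### 1.1 Oblivious Summaries of Streams

Two classical schemes are oblivious. Both sample the incoming weight at a rate $1/t$, so both store a key of weight $w$ with probability $1-e^{-w/t}$. Taking $t=W/k$ gives expected size at most $k$.

*Packet sampling*, or sampled NetFlow (NF), counts the samples of each key. Its estimate has variance $wt$. *Sample-and-hold* (SH) counts all the weight that follows the first sample of a key. Its estimate has variance $t^2(1-e^{-w/t})$. For a key holding a constant fraction of the total, SH is better by a factor of order $k$.

### 1.2 Oblivious Summaries on Trees

Cohen, Duffield, Kaplan, Lund, and Thorup [6] model distributed collection by an *information flow tree* (IFT). Data points sit at the leaves, and each node summarizes the outputs of its children. They observe that the adaptive versions of NF and SH are oblivious, and that SH is confined to streams. Their own scheme, SA[VarOpt], runs on every IFT and is accurate in experiments, but it is not oblivious [6, Figure 3].

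Each of these methods thus has two of three desirable properties. *Can a summary be composable on every tree, oblivious, and as accurate as SH on every key?* We have not found this question in the literature. The answer is yes up to a small constant, and for schemes that treat keys separately the constant cannot be one.

### 1.3 Contribution

Our summary keeps one integer per stored key. As weight arrives, this integer moves from $0$ to $1$ at rate $1/t$, from $1$ to $2$ at rate $3/t$, from $2$ to $3$ at rate $5/t$, and so on. We call it an *odd counter*. State $m$ has adjusted weight $t(1+\frac13+\cdots+\frac1{2m-1})$.

- *Obliviousness:* Odd counters merge exactly. On every IFT, the root holds independent counters distributed as if they had been run on the aggregated weights. No shared randomness is used (Theorem 7.1).
- *Accuracy:* Every key has variance at most that of NF, and at most $\pi^2/8$ times that of SH at the same rate. Errors have exponential tails at scale $t$.
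- *A merge criterion:* Counters with nondecreasing rates can be merged exactly if and only if the partial sums of their rates satisfy a simple family of inequalities (Theorem 6.1).
- *Optimality:* Consider oblivious mergeable schemes that treat each key separately (Definition 4.1). Among those built from pure-birth counters, $\pi^2/8$ is the best constant (Theorem 7.2). With arbitrary per-key states, the constant is at least $10/9$ (Theorem 7.3).
- *Skewed data:* Given a shared, fully random hash function, an oblivious summary of expected size $O(k)$ has a sum of variances no larger than that of the optimal size-$k$ sample of the aggregated data (Theorem 7.4).
- *Efficiency:* With $t=W/k$, the counters take $O(k)$ expected bits in total, apart from key names and $W$. Our merge for odd counters can take exponential time. A variant with constant $(1+\varepsilon)^2\pi^2/6$ merges two summaries with $O(k/\varepsilon)$ expected arithmetic operations and random draws (Theorem 8.1).

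Like fixed-rate NF and SH, our summaries have random size and preserve the total weight only in expectation. SA[VarOpt] has fixed size and preserves the total exactly.

Sections 2 and 3 cover applications and earlier work. Section 4 sets up the model. Sections 5 and 6 develop counters and their merge rule. Section 7 applies them to trees and proves the lower bounds, and Section 8 gives the fast variant.

## 2. APPLICATIONS

Obliviousness lets an analyst ignore how a summary was collected. In our scheme, the counter of a key has an explicit negative binomial distribution whose only unknown is the weight of that key. Exact likelihoods and confidence intervals are therefore available, and they remain valid after any change of routing.

An oblivious summary can also be simulated from the aggregate view. Releasing it reveals nothing further about which site contributed a data point, or when. This is useful when several organizations pool their logs through a trusted collector.

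## 3. RELATED WORK

### 3.1 Sampling Unaggregated Data

NF and SH go back to Gibbons and Matias [12] and to Estan and Varghese [11]. We use the version of SH for real weights [5]. Cohen [4] estimates a function $f$ of the weight by evaluating $f+tf'$ at the SH count. The operators in Section 5 are products of operators of this form. Her one-pass schemes require all points of a key to reach the same shard, and general distributed data takes two passes.

SA[VarOpt] [6] applies the variance-optimal sampler VarOpt [7] at each node. Unbiased Space Saving [18] and priority-based aggregation [10] are later methods for the same task. They preserve expectations as data is added, but do not guarantee a distribution determined by the aggregate view. To our knowledge, NF and its variants were the only oblivious weight summaries for general trees without shared randomness.

### 3.2 Mergeable Sketches

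Misra–Gries summaries [14] can be merged with error $O(W/k)$ per key [1], and their error adapts to skew [2]. They are biased and depend on the order of the data. Linear sketches [3, 8] are oblivious, but they require common hash functions and additional machinery to list keys.

### 3.3 Approximate Counters

Morris counters [15] slow down as they grow, to save bits. They can be merged exactly by resampling the increments of one counter into the other; see [9] and [16, Remark 2.6]. Section 8 borrows this idea. Steele and Tristan [17] add general approximate counters while preserving expectations.

Our counters speed up as they grow, which keeps their additive error bounded. For odd counters, resampling the increments one at a time would require probabilities larger than one. We prove that a merge exists nevertheless, using the classical transfer argument for majorization [13].

## 4. KEY-WISE SUMMARIZATION

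**DEFINITION 4.1.** *A key-wise scheme specifies, for each scale $t>0$, a measurable space of states with a distinguished state $\emptyset$ ("not stored"), a distribution $\mu_{w,t}$ on states for each $w\ge0$, and an adjusted weight $a_t$ for each state. At scale $0$, the state is the weight itself. We require:*

*(i) Size: $\mu_{w,t}(\emptyset)\ge1-w/t$.*

*(ii) Unbiasedness: $a_t$ has mean $w$ under $\mu_{w,t}$.*

*(iii) Merging: whenever $t\ge t_1+\cdots+t_r$, a randomized rule depending only on the scales maps independent states with laws $\mu_{w_1,t_1},\dots,\mu_{w_r,t_r}$ to a state with law $\mu_{w_1+\cdots+w_r,\,t}$, for all $w_1,\dots,w_r\ge0$.*

To run such a scheme on a fixed IFT, give each node a scale at least the sum of its children's scales. We call such scales *admissible*. They may depend on the data, but not on the coins used in merging. Each node applies rule (iii) independently to every key. A key stored by no child remains unstored, as is seen by taking all weights to be zero.

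By induction, a node of scale $t$ holds independent states with laws $\mu_{w(i),t}$, where $w$ is the aggregate view of the data below it.

The *standard scales* are $0$ at leaves and $W_v/k$ at an internal node $v$, where $W_v$ is the total weight below $v$. With these scales, the summary is oblivious and has expected size at most $k$.

NF is a key-wise scheme. Its state is a Poisson count of mean $w/t$, and merging thins and adds the counts.

The state of SH is $c=(w-E)_+$, where $E$ is exponential with mean $t$. Its adjusted weight is $c+t$ if $c>0$, and zero otherwise. SH satisfies (iii) when at most one input has positive scale, which is all that a stream needs. For two summarized inputs it fails, however much we lower the output rate.

**LEMMA 4.2.** *For any $t_1,t_2,t>0$, no rule turns independent SH summaries at scales $t_1,t_2$ into an SH summary of the combined data at scale $t$. This holds even if the rule sees both complete summaries and both total weights.*

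PROOF. Let each child hold keys $a$ and $b$ with weight $1$ each, and let $0<\delta<1$. The event $B$ that the output count of $a$ exceeds $2-\delta$ must have probability $1-e^{-\delta/t}$.

Condition on the first child missing at least $\delta$ of the weight of $a$. The law of its summary is then absolutely continuous with respect to the law for weights $(1-\delta,1+\delta)$. Those weights have the same total, and under them $B$ has probability zero. The same reasoning applies to the second child.

So $B$ requires both children to miss less than $\delta$, which gives $1-e^{-\delta/t}\le\delta^2/(t_1t_2)$. This is false for small $\delta$. □

## 5. COUNTERS

A *ladder* is a sequence $\lambda=(\lambda_1,\lambda_2,\dots)$ of positive rates with $\sum_j1/\lambda_j=\infty$. The *$\lambda$-counter* $M(w)$ is the pure-birth process that starts at $0$ and moves from $j-1$ to $j$ at rate $\lambda_j$, with weight in the role of time. The divergence condition makes $M(w)$ finite almost surely. State $0$ means that the key is not stored. Define

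$$g_m(w)=\Pr[M(w)=m],\qquad \Lambda_m=\sum_{j\le m}\lambda_j,\qquad P_m(\xi)=\prod_{j\le m}\Big(1+\frac{\xi}{\lambda_j}\Big).$$

Each $g_m$ is a constant times a convolution of exponential functions, so it extends to an entire function. We write $\partial$ for differentiation in $w$.

**LEMMA 5.1.** *For every ladder:*

*(i) $\mathsf E[P_{M(w)}(\xi)]=e^{w\xi}$ for all $\xi\ge0$.*

*(ii) $(P_j(\partial)g_m)(0)$ is $1$ if $j=m$ and $0$ otherwise.*

*(iii) If $f(M(w))$ is integrable with mean zero for every $w\ge0$, then $f=0$.*

PROOF. (i) Integrating over the times spent in states $0,\dots,m$ gives

$$g_m(w)=\lambda_1\cdots\lambda_m\int_{s_1+\cdots+s_{m+1}=w,\ s\ge0}e^{-\sum_j\lambda_js_j}\,ds_1\cdots ds_m .$$

Hence $P_m(\xi)e^{-w\xi}g_m(w)$ is the probability of state $m$ for the rates $\lambda_j+\xi$. These rates also form a ladder, so the probabilities sum to one.

(ii) Let $g_m^{[j]}(w)$ be the probability of state $m$ when the process starts from $j$. The backward equation is $\partial g_m^{[j]}=\lambda_{j+1}(g_m^{[j+1]}-g_m^{[j]})$, that is, $(1+\partial/\lambda_{j+1})g_m^{[j]}=g_m^{[j+1]}$. Thus $P_j(\partial)g_m=g_m^{[j]}$. Evaluate at $0$.

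(iii) Suppose that $j$ is least with $f(j)\ne0$. As $w\to0$ we have $g_j(w)\sim\lambda_1\cdots\lambda_jw^j/j!$. Put $h(u)=\sum_{m>j}|f(m)|g_m^{[j+1]}(u)$. Conditioning on the time of the jump to $j+1$,

$$R(w):=\sum_{m>j}|f(m)|g_m(w)=\lambda_{j+1}\int_0^wg_j(w-u)h(u)\,du .$$

Since $R(2)$ is finite and $g_j$ is bounded away from zero on $[1,2]$, the function $h$ is integrable on $[0,1]$. So $R(w)=o(w^j)$, and the later terms cannot cancel $f(j)g_j(w)$. □

**COROLLARY 5.2.** *The only function of $M(w)$ that is unbiased for all $w$ is $a(M)=\sum_{j\le M}1/\lambda_j$. Its variance is $\mathsf E[b(M)]$, where $b(M)=\sum_{j\le M}1/\lambda_j^2$.*

PROOF. The coefficients of $\xi$ and $\xi^2$ in $P_M$ are $a(M)$ and $(a(M)^2-b(M))/2$. All coefficients are nonnegative, so we may compare them in Lemma 5.1(i). These two have means $w$ and $w^2/2$. Uniqueness follows from Lemma 5.1(iii). □

## 6. THE ALGEBRA OF COUNTERS

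By Lemma 5.1(i), adding weights corresponds to multiplying the polynomials $P_M$. This suggests a merge rule. Take input ladders $\lambda^{(1)},\dots,\lambda^{(r)}$ and an output ladder $\lambda$. For input states $\mathbf m=(m_1,\dots,m_r)$, expand the product in the output basis:

$$Q_{\mathbf m}(\xi):=\prod_{l=1}^rP^{(l)}_{m_l}(\xi)=\sum_mK(\mathbf m;m)\,P_m(\xi).\tag{1}$$

Setting $\xi=0$ shows that the coefficients sum to one. If they are nonnegative, we can output $m$ with probability $K(\mathbf m;m)$.

A *merge* is a randomized rule that, for all weights $w_1,\dots,w_r$, maps independent input counters $M^{(l)}(w_l)$ to a state distributed as $M(w_1+\cdots+w_r)$.

**THEOREM 6.1.** *If a merge exists, it is given by (1), and*

$$\Lambda^{(1)}_{m_1}+\cdots+\Lambda^{(r)}_{m_r}\ \ge\ \Lambda_{m_1+\cdots+m_r}\qquad\text{for all }m_1,\dots,m_r\ge0.\tag{2}$$

*Conversely, if all the ladders are nondecreasing and (2) holds, then (1) defines a merge.*

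The converse rests on the following lemma. Let $N_m(\xi)=\prod_{j\le m}(\xi+\lambda_j)$, a positive multiple of $P_m$. Let $\mathcal C$ be the cone of nonnegative combinations of $N_0,N_1,\dots$.

**LEMMA 6.2.** *Let $\lambda$ be nondecreasing. If $\rho_1\le\cdots\le\rho_n$ and $\rho_1+\cdots+\rho_m\ge\Lambda_m$ for every $m\le n$, then $\prod_l(\xi+\rho_l)\in\mathcal C$.*

PROOF. Call a list $(\nu_1,\dots,\nu_n)$ *good* if $\prod_{l\in S}(\xi+\nu_l)\in\mathcal C$ for every $S\subseteq\{1,\dots,n\}$. We use three facts.

(a) *The list $(\lambda_1,\dots,\lambda_n)$ is good.* The $l$-th smallest member $\sigma_l$ of any sublist is at least $\lambda_l$. Multiply the factors in increasing order, using

$$(\xi+\sigma_l)N_m=N_{m+1}+(\sigma_l-\lambda_{m+1})N_m .$$

At step $l$ only $m\le l-1$ occurs, so the coefficients remain nonnegative.

(b) *Increasing an entry by $\delta\ge0$ preserves goodness.* Each affected product grows by $\delta$ times the product without that entry.

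(c) *Replacing $\nu_p<\nu_q$ by $\nu_p+\delta$ and $\nu_q-\delta$, where $0\le\delta\le\nu_q-\nu_p$, preserves goodness.* A product containing exactly one of the new entries is a convex combination of two old products. For a product containing both, use

$$(\xi+\nu_p+\delta)(\xi+\nu_q-\delta)=(\xi+\nu_p)(\xi+\nu_q)+\delta(\nu_q-\nu_p-\delta).$$

Now start with $\nu=(\lambda_1,\dots,\lambda_n)$. We maintain that every prefix sum of $\nu$ is at most the corresponding prefix sum of $\rho$.

If $\nu_q>\rho_q$ for some $q$, take the least such $q$. The invariant gives $p<q$ with $\nu_p<\rho_p\le\rho_q<\nu_q$. Apply (c) with $\delta=\min\{\rho_p-\nu_p,\ \nu_q-\rho_q\}$. Afterwards $\nu_l\le\rho_l$ for all $l<q$, and prefixes of length at least $q$ have unchanged sums. So the invariant persists, and at least one more entry agrees with $\rho$.

After at most $n$ steps, $\nu\le\rho$ entrywise. By (b), $\rho$ is good. □

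PROOF OF THEOREM 6.1. Let $\mathbf M$ be the vector of input counters and let $w=\sum_lw_l$. By independence and Lemma 5.1(i), $\mathsf E[Q_{\mathbf M}(\xi)]=e^{w\xi}$. The coefficient of $\xi^d$ in $Q_{\mathbf M}$ is nonnegative and therefore has mean $w^d/d!$. Lemma 5.1(ii) gives $K(\mathbf m;m)=(Q_{\mathbf m}(\partial)g_m)(0)$. Hence

$$\mathsf E[K(\mathbf M;m)]=\sum_{d\ge0}\frac{w^d}{d!}\,(\partial^dg_m)(0)=g_m(w).\tag{3}$$

The interchange of sum and expectation is valid because the Taylor series of the entire function $g_m$ converges absolutely.

The output probabilities of any merge also satisfy (3). Applying Lemma 5.1(iii) to the difference, one input at a time, shows that they equal $K$. So a merge exists exactly when $K\ge0$.

Let $n=\sum_lm_l\ge1$, and let $\rho_1\le\cdots\le\rho_n$ list the rates $\lambda^{(l)}_j$ with $j\le m_l$. Then $Q_{\mathbf m}$ is a positive multiple of $\prod_l(\xi+\rho_l)$. Comparing the two leading coefficients gives

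$$\prod_l(\xi+\rho_l)=N_n+\Big(\sum_l\rho_l-\Lambda_n\Big)N_{n-1}+(\text{terms of lower degree}).$$

Thus $K\ge0$ implies (2).

Conversely, if the ladders are nondecreasing, the $m$ smallest of the $\rho_l$ consist of a prefix of each input ladder. By (2), their sum is at least $\Lambda_m$. Lemma 6.2 gives $K\ge0$. □

## 7. SUMMARIES ON TREES

### 7.1 Odd Counters

The odd counter at scale $t$ has $\lambda_j=(2j-1)/t$, and hence $\Lambda_m=m^2/t$.

**THEOREM 7.1.** *Odd counters form a key-wise scheme. At scale $t>0$, a key of weight $w$ has state $M$ and adjusted weight $A=a(M)$ satisfying*

$$\Pr[M=m]=\binom{2m}{m}4^{-m}\,e^{-w/t}\,(1-e^{-2w/t})^m,\tag{4}$$

$$\mathsf E[A]=w,\qquad \mathrm{VAR}[A]\le\min\Big\{wt,\ \frac{\pi^2}{8}\,t^2(1-e^{-w/t})\Big\},\tag{5}$$

$$\Pr[A\le w-zt]\le e^{-z},\qquad\Pr[A\ge w+zt]\le e^{2-2z}\qquad(z\ge0).\tag{6}$$

*With the standard scales, on every IFT, the summary at an internal node is oblivious and has expected size at most $k$. It has $s$ or more keys with probability at most $e^k2^{-s}$, and its counters take $O(k)$ bits in expectation.*

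PROOF. For positive scales with $\sum_lt_l\le t$, the Cauchy–Schwarz inequality gives

$$\sum_l\frac{m_l^2}{t_l}\ \ge\ \frac{(\sum_lm_l)^2}{\sum_lt_l}\ \ge\ \frac{(\sum_lm_l)^2}{t}.$$

This is (2), so the counters merge. Inputs of scale $0$ are exact weights. We incorporate them afterwards by running the birth process for that much additional time, starting from $0$ if there are no other inputs.

Now choose units so that $t=1$, and put $c_m=\binom{2m}m4^{-m}=\prod_{j\le m}\frac{2j-1}{2j}$. The functions in (4) have the right initial values and satisfy the forward equations $g_0'=-g_0$ and $g_m'=(2m-1)g_{m-1}-(2m+1)g_m$. This proves (4). In particular $g_0(w)=e^{-w}\ge1-w$, which is the size requirement.

For (5), apply Corollary 5.2. We have $b(m)\le a(m)$, and also $b(0)=0$ and $b(m)\le\sum_j(2j-1)^{-2}=\pi^2/8$.

For (6), comparison with an integral gives

$$\tfrac12\ln(2m+1)\le a(m)\le1+\tfrac12\ln(2m+1).$$

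Since $P_m(2)=2m+1$, Lemma 5.1(i) gives $\mathsf E[2M+1]=e^{2w}$. Markov's inequality then yields the upper tail.

For the lower tail, $\sum_{j\le m}c_j=(2m+1)c_m$ by induction, and $c_m^2\le\prod_{j\le m}\frac{2j-1}{2j+1}=\frac1{2m+1}$. So

$$\Pr[M\le m]\le e^{-w}\sqrt{2m+1}\le e^{a(m)-w}.$$

Apply this to the largest $m$ with $a(m)\le w-z$, if there is one.

Under the standard scales, the size $S$ is a sum of independent indicators with total mean at most $k$. Thus $\mathsf E[2^S]\le e^k$, which gives the tail bound on $S$. Finally, Jensen's inequality gives $\sum_i\mathsf E\ln(2M_i+1)\le2W/t=2k$, which bounds the length of a self-delimiting binary encoding. □

In particular, on an IFT with $N$ nodes, room for $1.45\,(k+\ln(N/\delta))$ keys per node suffices everywhere with probability at least $1-\delta$.

Table 1 shows the merge for small states. The row $(1,1)$ is the identity $(1+\xi/2)^2=\frac14+\frac34(1+\xi)(1+\xi/3)$. Its zero coefficient for state $1$ reflects equality in (2).

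| Input states | Output 0 | Output 1 | Output 2 | Output 3 |
|---|---|---|---|---|
| (1, 0) | 1/2 | 1/2 | 0 | 0 |
| (2, 0) | 5/12 | 1/3 | 1/4 | 0 |
| (1, 1) | 1/4 | 0 | 3/4 | 0 |
| (2, 1) | 5/24 | 1/24 | 1/8 | 5/8 |

*Table 1: Output probabilities when two odd counters of scale 1/2 are merged at scale 1. The output states have adjusted weights 0, 1, 4/3, and 23/15.*

### 7.2 The Cost of Merging

On streams, SH has variance below $t^2$ for every weight. We now show that no key-wise scheme achieves this on trees. Recall that Definition 4.1 covers all weights at each scale, so a single scheme serves every $k$.

**THEOREM 7.2.** *Consider a key-wise scheme that uses a counter with some ladder $\lambda^t$ at each scale $t$. As $w\to\infty$, its variance at scale $t$ tends to a limit, possibly infinite, of at least $\pi^2t^2/8$. Equality holds only for the odd ladder. If $\lambda^t$ is nondecreasing, its variance is at least that of the odd counter at every weight.*

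PROOF. The size requirement at small $w$ forces $\lambda_1^t\le1/t$. Merge $m$ counters of scale $t/m$, and apply (2) with every input in state $1$:

$$\Lambda^t_m\le m\,\lambda_1^{t/m}\le m^2/t.\tag{7}$$

Write $\lambda_j=\lambda_j^t$ and $o_j=(2j-1)/t$. By Corollary 5.2, the variance increases to $\sum_j\lambda_j^{-2}$. Convexity gives

$$\sum_{j\le n}\big(\lambda_j^{-2}-o_j^{-2}\big)\ \ge\ \sum_{j\le n}2o_j^{-3}(o_j-\lambda_j).$$

The right side is nonnegative by summation by parts, since $o_j^{-3}$ decreases and the partial sums of $o_j-\lambda_j$ are nonnegative by (7). If some $\lambda_j\ne o_j$, strict convexity adds a fixed positive gap for all $n\ge j$.

If $\lambda^t$ is nondecreasing, then (7) and Theorem 6.1 with $r=1$ show that its counter can be generated from the odd counter $M$. Let $A'$ be its adjusted weight. Then $\mathsf E[A'\mid M]$ is an unbiased function of $M$, so it equals $a(M)$. Hence $\mathrm{VAR}[A']\ge\mathrm{VAR}[a(M)]$. □

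The first two terms of $\pi^2/8=1+\frac19+\frac1{25}+\cdots$ are unavoidable whatever the states are.

**THEOREM 7.3.** *For every key-wise scheme and every $t>0$, the supremum over $w$ of the variance at scale $t$ is at least $\frac{10}9t^2$.*

PROOF. Choose units so that $t=1$. Write $\mu_w=\mu_{w,1}$ and $q(w)=\mu_w(\emptyset)$. Let $v(w)$ be the variance, and assume that $V=\sup_wv(w)$ is finite.

Merging with an exact weight $w$ is a Markov kernel $T_w$ with $T_w\mu_x=\mu_{x+w}$. Since $\mu_0$ is the point mass at $\emptyset$, we have $q(2\varepsilon)\ge q(\varepsilon)^2$.

Fix $0<\varepsilon<\frac12$ and put $p=1-2\varepsilon$. By the size requirement, $\mu_{\varepsilon,1/2}-p\mu_{0,1/2}$ is a nonnegative measure. Apply the merge rule to the product of two copies of it. By linearity,

$$\mu_{2\varepsilon}-2p\mu_\varepsilon+p^2\mu_0\ \ge\ 0 .$$

The mass of this measure at $\emptyset$ is at least $(q(\varepsilon)-p)^2\ge\varepsilon^2$. We may therefore subtract $\varepsilon^2\mu_0$, leaving a nonnegative measure of total mass $3\varepsilon^2$. Apply $T_w$ and normalize. We find that $\sum_{j=0}^2\gamma_j\mu_{w+j\varepsilon}$ is a probability distribution, where

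$$(\gamma_0,\gamma_1,\gamma_2)=\frac{(p^2-\varepsilon^2,\ -2p,\ 1)}{3\varepsilon^2}.$$

Under this distribution, $a_1-w$ has mean $\varepsilon(\gamma_1+2\gamma_2)=4/3$ and second moment

$$\sum_j\gamma_j\big(v(w+j\varepsilon)+j^2\varepsilon^2\big)=\sum_j\gamma_jv(w+j\varepsilon)+\frac{2+4\varepsilon}3 .$$

The second moment is at least $16/9$. Thus, for every $w\ge0$,

$$\sum_j\gamma_jv(w+j\varepsilon)\ge\frac{10}9-\frac{4\varepsilon}3 .$$

Average over $w=0,\varepsilon,\dots,(n-1)\varepsilon$. Since $\sum_j\gamma_j=1$ and $0\le v\le V$, the left side averages to at most $V+O(1/n)$ for fixed $\varepsilon$. Let $n\to\infty$, and then let $\varepsilon\to0$. □

### 7.3 Skewed Data

The standard scales give $\Sigma V:=\sum_i\mathrm{VAR}[A(i)]\le W^2/k$. When a few keys carry most of the weight, a smaller scale is affordable. The benchmark is then $\mathrm{VarOpt}_k$ applied to the aggregate view, which minimizes $\Sigma V$ among weight summaries of size $k$ [6, 7].

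**THEOREM 7.4.** *Odd counters achieve $\Sigma V\le\Sigma V[\mathrm{VarOpt}_k(w)]$ on every IFT in each of the following settings.*

*(a) The nodes share a fully random hash function. Each summary has $4k$ auxiliary numbers and at most $32k+7$ keys in expectation. It is oblivious for every value of the hash function.*

*(b) There is no shared randomness. Each summary has fewer than $2k$ auxiliary key–count pairs and at most $8k$ further keys in expectation. Given the aggregate view, the law of the root's odd counters depends on the IFT only through one number, the root's scale.*

PROOF. For a nonnegative vector $x$, define

$$\tau(x)=\min_{|H|<2k}\frac{\sum_{i\notin H}x(i)}{2k-|H|}.$$

As a minimum of linear functions, $\tau$ is superadditive. Since $\sum_i\min\{x(i),u\}=\min_H\big(|H|u+\sum_{i\notin H}x(i)\big)$, we have for $u>0$

$$u\le\tau(x)\iff\sum_i\min\{x(i),u\}\ge2ku,\tag{8}$$

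with equality on the right at $u=\tau(x)$.

*Accuracy.* We claim that any scale $t\le u/2$ suffices, where $u=\tau(w)$. If $t=0$, the summary is exact. Otherwise, (5) and (8) give

$$\Sigma V\le\frac u2\sum_i\min\{w(i),u\}=ku^2 .$$

In this case there are at least $2k$ keys, so the inclusion probabilities $p_i$ of $\mathrm{VarOpt}_k$ sum to $k$. The numbers $q_i=\min\{1,w(i)/u\}$ sum to $2k$. Using $q_i^2/p_i\ge2q_i-p_i$ and $q_i^2\le q_i$,

$$\Sigma V[\mathrm{VarOpt}_k(w)]=\sum_iw(i)^2\Big(\frac1{p_i}-1\Big)\ge u^2\sum_i\Big(\frac{q_i^2}{p_i}-q_i^2\Big)\ge u^2\sum_i(q_i-p_i)=ku^2 .$$

It remains to compute admissible values $s\le\tau(w)$ and to use $t=s/2$. Let $L(y)=\sum_i\min\{1,w(i)/y\}$, and let $L(0)$ be the number of keys. Given $s$, the expected size is at most $L(s/2)\le2L(s)$.

*(a)* Hash the keys to $4k$ buckets, pass the vector $B$ of bucket totals up the tree, and set $s=\tau(B)$. These values are admissible by superadditivity. They are determined by the aggregate view and the hash function. Combining keys cannot increase the sum in (8), so $s\le\tau(w)$.

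For $0<\ell<L(0)$, choose $y$ with $L(y)=\ell$. If $L(s)>\ell$, then $s<y$, so $\sum_b\min\{1,B(b)/y\}<2k$. Hence some set of $2k$ buckets has total weight less than $2ky$.

For a fixed set of $2k$ buckets, let $X$ be the sum of $\min\{1,w(i)/y\}$ over the keys hashed into it. This is a sum of independent $[0,1]$ variables with mean $\ell/2$. Therefore

$$\Pr[X<2k]\le e^{2k}\,\mathsf E[e^{-X}]\le e^{2k-(1-1/e)\ell/2}.$$

A union bound over at most $2^{4k}$ sets gives $\Pr[L(s)>\ell]\le e^{-0.3(\ell-16k)}$. Integrating, $\mathsf E[2L(s)]\le32k+7$.

*(b)* Maintain a Misra–Gries summary [14, 1] alongside the counters. A node adds its children's counts and their values of $s$. While $2k$ or more counts are positive, it picks $2k$ of them, subtracts their minimum from each, and adds that minimum to $s$. The resulting values are admissible.

In total, key $i$ loses at most $\min\{w(i),s\}$, and the losses sum to $2ks$. So $s\le\tau(w)$ by (8). Fewer than $2k$ keys retain a count, and the others have total weight at most $2ks$. Hence $L(s)\le4k$. □

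## 8. IMPLEMENTATION

The expansion (1) can be computed with $O(n^2)$ arithmetic operations, where $n$ is the sum of the input states. An odd counter typically reaches a state of order $e^{2w/t}$, so this is slow for very heavy keys. A different ladder removes the difficulty at a modest cost in variance.

Fix $0<\varepsilon\le1$. At scale $t$, let $\lambda_j$ be $j/t$ rounded down to an integer power of $1+\varepsilon$. These counters are merged by Algorithm 1.

**Algorithm 1:** Merging the rounded counters of one key.

```
let ρ_1 ≤ ... ≤ ρ_n list the first m_l rates of each input ladder l
m ← 0
for j = 1, ..., n do
    with probability λ_{m+1} / ρ_j set m ← m + 1
return m
```

**THEOREM 8.1.** *The rounded counters form a key-wise scheme with variance at most $(1+\varepsilon)^2\frac{\pi^2}6t^2(1-e^{-w/t})$. With the standard scales, the summaries of two internal nodes can be merged using $O(k/\varepsilon)$ expected arithmetic operations and draws from binomial and negative hypergeometric distributions. The counters involved have $O(k)$ bits in total, in expectation.*

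PROOF. The size requirement holds because $\lambda_1\le1/t$. The variance bound follows from Corollary 5.2 and $1/\lambda_j\le(1+\varepsilon)t/j$.

Before rounding, at most $\sum_l\lfloor ut_l\rfloor\le ut$ input rates are at most $u$. So the $j$-th smallest is at least $j/t$. Rounding is monotone, hence $\rho_j\ge\lambda_j$. Since $m<j$ at step $j$, the probabilities in Algorithm 1 are at most one. The identity

$$\Big(1+\frac\xi\rho\Big)P_m=\frac{\lambda_{m+1}}\rho P_{m+1}+\Big(1-\frac{\lambda_{m+1}}\rho\Big)P_m$$

shows that the output has the distribution (1). Exact weights are incorporated as in Theorem 7.1.

To run the loop quickly, represent each ladder by its runs of equal rates. Its first $n$ rates form $O(\varepsilon^{-1}\log(1+n))$ runs. Suppose that $N$ trials remain at the current value of $\rho_j$, and that $d$ increments remain before $\lambda_{m+1}$ changes. Draw a binomial $X$ with $N$ trials and the current success probability.

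If $X<d$, add $X$ to $m$ and consume all $N$ trials. Otherwise, add $d$ and consume the trials up to the $d$-th success, whose position given $X$ is negative hypergeometric. Either way, a run is completed.

A key therefore costs $O(\varepsilon^{-1}\log(1+m_1+m_2))$. Each counter is stochastically dominated by the counter with rates $j/t$, for which $P_m(1/t)=m+1$. Lemma 5.1(i) and Jensen's inequality give $\mathsf E\ln(1+M)\le w/t$. Summed over the keys of one summary, this is at most $k$, which bounds both the work and the number of bits. □

A streaming node need not change scale at every data point. It can wait until its total weight has doubled, and move to the standard scale when it reports. This at most doubles the bound on its expected size and leaves the output distribution unchanged.

## 9. CONCLUSION

The distribution produced by sample-and-hold cannot be maintained under merges, but nearly all of its accuracy can. Odd counters give an oblivious summary on every information flow tree, with the key sample of fixed-rate SH and at most $\pi^2/8$ times its variance. The constant is optimal for key-wise schemes built from pure-birth counters.

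Three questions remain open. The best constant over all key-wise schemes lies between $10/9$ and $\pi^2/8$, and we have not determined it. We do not know how to merge odd counters in time polynomial in their bit length. We also do not know whether exact obliviousness with SH-like accuracy is compatible with a fixed summary size, or with a scale that adapts to skew, when no randomness is shared.
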